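# Federated Linear Bandits with Data-Dependent Client Activity: The Optimal Communication Cost Is $\tilde\Theta(dM^{3/2})$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider asynchronous federated linear bandits with $M$ clients, dimension $d$, $T$ arm pulls and $K$ obliviously chosen actions per round. Fan, Zhou, Tian and Shen obtain regret $\tilde O(\sqrt{dT})$ with $\tilde O(dM^2)$ communications, assuming that client activity is independent of the data. We determine what is possible without that assumption. For every budget $dM\le B\le dM^{3/2}$, every protocol has regret $\Omega(dM^{3/4}\sqrt{T/B})$. This holds with two arms, and with clients that drop out on the basis of their own pulls and their own contacts with the server. We then give an algorithm, FedSilentCB, that matches the bound up to $\sqrt K$ and logarithmic factors against an environment that sees the entire transcript. It lets the server estimate data that a client has not sent from the fact that the client has stayed silent. For a bounded number of arms, regret $\tilde O(\sqrt{dT})$ therefore takes $\tilde\Theta(dM^{3/2})$ communications.

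## 1 Introduction

In a federated contextual bandit, several clients face the same unknown reward model and pool their observations through a server. In the asynchronous version, clients come and go, and only an active client can open a connection. The aim is to match the regret of a centralized learner with few connections.

For finite oblivious action sets, Fan et al. (2023) give Async-FedSupLinUCB, with regret $\tilde O(\sqrt{dT})$ and communication cost $\tilde O(dM^2)$. Two features of this guarantee invite improvement. The first is the factor $M^2$. Published lower bounds are only linear in $M$ (He et al., 2022; Min et al., 2023), and He et al. pose the gap as an open problem.

The second is the assumption that client activity does not depend on the data or the history. In applications, users leave because of the rewards they receive, and a connection may itself take a device offline. A departing client takes its unsent observations with it, so the server holds a sample of survivors.

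We show that, for a bounded number of arms, both features can be improved at once, and we find the limit. The assumption can be dropped and $M^2$ replaced by $M^{3/2}$, but by no smaller power.

**Table 1.** Results for asynchronous clients, with logarithmic factors omitted.

| Result | Client activity | Regret | Communication |
|---|---|---|---|
| FedLinUCB (He et al., 2022) | arbitrary | $d\sqrt T$ | $dM^2$ |
| Async-FedSupLinUCB (Fan et al., 2023) | data-independent | $\sqrt{dT}$ | $dM^2$ |
| Lower bound (He et al., 2022) | arbitrary | better than working alone | $\Omega(M)$ |
| Lower bound, linear MDPs (Min et al., 2023) | arbitrary | better than working alone | $\Omega(dM)$ |
| **Lower bound (Theorem 1)** | data-dependent | $\sqrt{\beta dT}$ | $\Omega(dM^{3/2}/\beta)$ |
| **FedSilentCB (Theorem 2)** | data-dependent | $\sqrt{\beta KdT}$ | $dM^{3/2}/\beta$ |

In the last two rows $1\le\beta\lesssim\sqrt M$ and $T$ is large.

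**Main contributions.**

- We prove a communication lower bound that is superlinear in $M$. It covers all randomized protocols, with shared secret randomness and messages of any length. The dropout rule is local to each client and depends on the protocol only through its budget.
- We give an algorithm that needs $\tilde O(dM^{3/2})$ communications under fully adaptive activity.
- For bounded $K$, the two results match along the whole range of budgets from $\tilde\Theta(dM)$ to $dM^{3/2}$.

Two limitations should be stated. The upper bound depends on $\sqrt K$, whereas that of Fan et al. is polylogarithmic in $K$. The lower bound uses data-dependent activity, so it does not apply under their independence assumption.

## 2 Related Works

For one learner and oblivious finite action sets, the minimax regret is $\tilde\Theta(\sqrt{dT})$ (Chu et al., 2011). With adaptive action sets, SquareCB gives $\tilde O(\sqrt{KdT})$ (Foster and Rakhlin, 2020), and Jin (2026) shows that the optimal rate is $\tilde\Theta(K^{1/4}\sqrt{dT})$ for $K\le d$. We use the sampling rule of SquareCB, which goes back to Abe and Long (1999).

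Asynchronous federated linear bandits were studied by Li and Wang (2022), He et al. (2022) and Fan et al. (2023). He et al. observed that standard concentration fails for the data held by the server. They control the resulting error by frequent uploads, which is the source of their $M^2$. Theorem 1 shows that part of this cost is unavoidable. Yang et al. (2026) reduce computation and communication by sketching. The power $M^{3/2}$ also occurs in the synchronous bounds of Wang et al. (2020) and Fan et al. (2023). There it comes from balancing long and short epochs, and the server can reach every client at any time.

Several of our tools come from other areas.

- Saving a factor $\sqrt M$ by making the errors of different sites independent and centered is the idea behind randomized count tracking (Huang et al., 2012). Xiong et al. (2023) make it robust to adaptive inputs with random thresholds.
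- Using each piece of randomness for a single released estimate, along a dyadic tree, follows robust streaming (Ben-Eliezer et al., 2020; Woodruff and Zhou, 2021).
- Encoding a vector by favouring a half-space appears in private mean estimation (Duchi et al., 2018).
- Lemma A.3 rests on an identity for determinantal point processes (Dereziński et al., 2020).

## 3 System Model and Preliminaries

### 3.1 Problem Formulation

There are $M\ge2$ clients and one server. A parameter $\theta$ and contexts $x^i_{t,a}$, for $i\in[M]$, $t\in[T]$ and $a\in[K]$, are fixed in advance in the unit ball of $\mathbb R^d$. We assume $K\ge 2$.

In round $t$ one client $i_t$ is active. It sees its $K$ contexts, pulls an arm with context $x_t$, and receives $r_t=\theta^\top x_t+\epsilon_t$. Given everything that precedes it, $\epsilon_t$ is centered and $1$-sub-Gaussian. The client may then *contact* the server and exchange arbitrary messages with it. Participants know $T$. As in Async-FedSupLinUCB, they do not read the running index $t$, which counts the pulls of other clients.

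The *transcript* consists of all past activations, arms, rewards, contacts and messages. The environment generates $i_t$ and $\epsilon_t$ from the transcript, $\theta$ and its own randomness. This is where we depart from Fan et al. (2023). The protocol may use private coins and a shared random seed, which the environment does not see.

The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_a\theta^\top x^{i_t}_{t,a}-\theta^\top x_t\Big).$$
The communication cost is the expected number of contacts. Let $R^*(B)$ be the minimax regret over protocols whose cost is at most $B$ in every environment.

### 3.2 Preliminaries

**Notation.** We write $\|x\|_A^2=x^\top Ax$ and
$$\iota=\log(2MKT),\qquad H=\lfloor\log_2T\rfloor+1,\qquad \Lambda=d\log(1+T).$$

**Dyadic intervals.** The *level* of $s\in[T]$ is the largest $l$ such that $2^l$ divides $s$. Put
$$I_s=\{s-2^l+1,\dots,s\},\qquad W_s=\{s,\dots,s+2^l-1\}.$$
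There are at most $H$ levels. Within a level the sets $I_s$ are disjoint, and so are the sets $W_s$. By the binary expansion of $k$, the sets $I_s$ with $k\in W_s$ partition $[k]$.

## 4 The Lower Bound

### 4.1 The Construction

Fix a budget $B$ and set
$$m=M-1,\quad n=\Big\lfloor\frac{T}{dm}\Big\rfloor,\quad q=\frac{dm}{16B},\quad \eta=\frac1{25}\sqrt{\frac{q}{n\sqrt m}},\quad w=\lceil16\eta n\rceil .$$
For $\sigma\in\{\pm1\}^d$ let $\theta=\sigma\tanh\eta$. Rewards take values in $\{\pm1\}$.

There are $d$ phases of $mn$ rounds each. In phase $j$, clients $1,\dots,m$ have the arms $e_j$ and $-e_j$, repeated if $K>2$. Client $M$ always has zero contexts.

A phase consists of $n$ sweeps. In each sweep, those of the first $m$ clients that are still *present* are activated once, in order. After the sweeps, client $M$ fills the remaining rounds of the phase. It also fills any rounds after phase $d$.

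If a client pulls $ae_j$, with $a=\pm1$, and receives $r$, call $\xi=ar$ its *signed reward*. Whatever the arm, the value $\xi$ has probability $e^{\sigma_j\eta\xi}/(2\cosh\eta)$.

**Dropout rule.** All clients return at the start of each phase. Each keeps a counter $Z\in\{-w,\dots,w\}$.

1. At the start of the phase, and after each of its contacts, the client sets $Z=0$ and leaves with probability $q$.
2. After a round without a contact, it adds $\xi$ to $Z$. If $Z$ reaches $\pm(w+1)$, it is put back to $\pm w$. We call this an *overflow* in direction $\pm$.
3. After an overflow in direction $\sigma_j$, the client leaves with probability $1-e^{-2\eta}$.

### 4.2 Performance Analysis

**Theorem 1.** *Let $dM\le B\le dM^{3/2}$ and $T\ge2\cdot10^4\,dM\max\{d,M\}$. If a protocol has communication cost at most $B$ in each of these $2^d$ environments, then in one of them*
$$R_T\ \ge\ 10^{-3}\,dM^{3/4}\sqrt{T/B}.$$

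*Remark 1.* It follows that regret $\kappa\sqrt{dT}$, with $1\le\kappa<10^{-3}M^{1/4}$, requires a communication cost of at least $10^{-6}dM^{3/2}/\kappa^2$.

*Remark 2.* Clients need not return for the bound to be superlinear. If $M>d$, give each phase its own group of $m=\lfloor(M-1)/d\rfloor$ clients. The same proof gives $R_T=\Omega(d^{1/4}M^{3/4}\sqrt{T/B})$ for $M\le B\le M^{3/2}/\sqrt d$.

**Information analysis.** The full proof is in Appendix B. Rule 3 cancels exactly the evidence about $\sigma_j$ carried by overflows. An upload of any length therefore has log-likelihood ratio at most $\rho\approx\eta w\approx\eta^2n$.

A client's failure to report could still be informative. Rule 1 gives that event probability at least $q$, so each report, made or missed, contributes divergence $O(\rho^2/q)$. A phase has at most $m/q$ of them in expectation. The sign thus stays hidden while $\rho\lesssim q/\sqrt m$. Meanwhile, the budget ensures that most clients remain present and incur regret.

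## 5 The FedSilentCB Algorithm

### 5.1 Algorithm

**Building block: estimation from silence.** A *key* is an independent pair $z\sim\mathcal N(0,2\pi I)$, $U\sim\mathrm{Unif}[0,1]$. For a list of vectors $p_1,p_2,\dots$, called *pushes*, the key *fires* if
$$\sum_k\|p_k\|\,\mathbf 1\{p_k^\top z<0\}>U .$$

**Lemma 1.** *Suppose that $h=\sum_k\|p_k\|\le1$.*

*(a) Given that the key does not fire, the density of $z$ is at most twice its original density, and its mean is $c=\sum_kp_k/(1-h/2)$.*

*(b) For every $\|y\|\le1$ there is a push $p$ with $\|p\|\le2\|y-c\|$ such that appending $p$ changes this expression for $c$ into $y$.*

*Proof.* Given $z$, the key does not fire with probability $1-\sum_k\|p_k\|\mathbf 1\{p_k^\top z<0\}$. This has mean $1-h/2\ge1/2$. Also $\mathbb E[z\,\|p\|\mathbf 1\{p^\top z<0\}]=-p$, which proves (a).

For (b) we need $p=(1-h/2)(y-c)-\|p\|y/2$. The right side is a $\frac12$-contraction in $p$. Its fixed point satisfies $\|p\|\le\|y-c\|+\|p\|/2$. ∎

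A client can thus steer the conditional mean of a vector that the server already holds, provided it calls when the key fires.

**Sessions.** Number the contacts $1,\dots,N$. *Session $j$* consists of the rounds of the client that made contact $j$, after that contact and up to its next one, inclusive. It is *open at $s$* if $j\le s$ and none of the first $s$ contacts has ended it. At most $M$ sessions are open at any $s$.

Session $j$ has an independent key $(z_{j,s},U_{j,s})$ for every $s\le T$ with $j\in I_s$, so it has at most $H$ keys. The keys are read from the shared seed. Given $\beta\in[1,\sqrt M]$, set
$$\alpha=\frac1{100H^2M},\qquad \nu=\sqrt{\beta/M},\qquad \gamma=\iota^{-2}\sqrt{KT/(\beta d)} .$$

**Algorithm 1: the active client.** In its first round, a client pulls any arm and contacts the server. At the start of session $j$ it holds $(A_j,\theta_j)$, sets $\lambda=\ell=0$ and $y=c=0$, and empties its list of pushes. In each round of the session:

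1. If some arm has $\lambda+\|x_a\|^2_{A_j^{-1}}>\alpha$, pull it, contact the server and end the round.
2. Otherwise let $\hat r_a=x_a^\top\theta_j$ and $\hat a=\arg\max_a\hat r_a$. Pull each $a\ne\hat a$ with probability $1/(K+\gamma(\hat r_{\hat a}-\hat r_a))$, and $\hat a$ with the remaining probability. Write $\hat r_t=x_t^\top\theta_j$.
3. Add $\|x_t\|^2_{A_j^{-1}}$ to $\lambda$, and add $\nu^{-1}A_j^{-1/2}x_t(r_t-\hat r_t)$ to $y$.
4. If $\|y-c\|>M^{-1/2}$, make a *move* of length $\|y-c\|$ and add this length to $\ell$.
   - If $\ell>1/(4H)$, contact the server.
   - Otherwise append the push of Lemma 1(b), set $c=y$, and contact the server if a key of the session fires.

Whenever a push is appended, $\|y\|\le\ell\le1$ and $h\le2\ell\le1/(2H)$, so Lemma 1 applies.

First rounds and rounds that end in step 1 are *irregular*. All other rounds are *regular*. Let $\mathcal R_j$ be the set of regular rounds of session $j$.

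**Algorithm 2: the server at contact $s$.** The server receives the client's unsent data. With sums taken over all rounds uploaded so far, it forms
$$A_s=I+\sum_tx_tx_t^\top,\qquad b_s=\sum_{t\text{ irregular}}x_tr_t+\sum_{t\text{ regular}}x_t\hat r_t .$$
It then computes, and never afterwards revises,
$$\hat G_s=\sum_{\substack{j\in I_s\\ \text{not open at }s}}\ \sum_{t\in\mathcal R_j}x_t(r_t-\hat r_t)\ +\ \nu\sum_{\substack{j\in I_s\\ \text{open at }s}}A_j^{1/2}z_{j,s}.$$
It replies with $s$, $A_s$ and
$$\theta_s=A_s^{-1}\Big(b_s+\sum_{s':\,s\in W_{s'}}\hat G_{s'}\Big).$$

### 5.2 Performance Analysis

**Theorem 2.** *For every $\beta\in[1,\sqrt M]$ and every environment of Section 3.1, FedSilentCB has communication cost $O(dM^{3/2}\iota^3/\beta)$ and regret*
$$R_T=O\big(\iota^2\sqrt{\beta KdT}+dM\iota^3\big).$$

Choose $\beta$ proportional to $dM^{3/2}\iota^3/B$. Since $dM\le\sqrt{dT}$ in the range of Theorem 1, we obtain the trade-off.

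**Corollary 3.** *There is an absolute constant $C$ such that, for $CdM\iota^3\le B\le dM^{3/2}$ and $T$ as in Theorem 1,*
$$10^{-3}\ \le\ \frac{R^*(B)}{dM^{3/4}\sqrt{T/B}}\ \le\ C\sqrt K\,\iota^{7/2}.$$

*Remark 3.* Messages contain $O(d^2)$ numbers and may all be public. Only the keys must be hidden. Without a shared seed, the server can send the keys of session $s$ privately in its $s$-th reply.

**Communication cost analysis.** The full proof is in Appendix C. Measured in the norm $\|\cdot\|_{A^{-1}}$, each open session causes two errors. The first comes from $y-c$ and has size at most $\nu/\sqrt M$. The environment can align these errors across all $M$ sessions. The second comes from $z-c$ and has size about $\nu$ in each direction, but these errors are independent and centered. Both totals are therefore about $\nu\sqrt M=\sqrt\beta$.

A move uses about $\nu^2/M$ of the total leverage, which is $\tilde O(d)$. A contact occurs once in about $\sqrt M$ moves. This gives $\tilde O(d\sqrt M/\nu^2)=\tilde O(dM^{3/2}/\beta)$ contacts.

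## 6 Conclusion

When client activity may depend on the data and the number of arms is bounded, the optimal regret with budget $B$ is $\tilde\Theta(dM^{3/4}\sqrt{T/B})$ throughout the range of Corollary 3. The centralized rate is reached at $\tilde\Theta(dM^{3/2})$ communications. The optimal dependence on $K$ in this model remains open.

## A Supporting Lemmas

**Lemma A.1** (Abbasi-Yadkori et al., 2011, proof of Theorem 1). *Let $v_t$ be bounded predictable vectors, $V_0\succ0$, $V=V_0+\sum_{t\le T}v_tv_t^\top$ and $S=\sum_{t\le T}v_t\epsilon_t$. Then*
$$\mathbb E\big[(\det V_0/\det V)^{1/2}\exp(\tfrac12\|S\|^2_{V^{-1}})\big]\le1 .$$
*By Jensen's inequality, $\mathbb E\|S\|_{V^{-1}}^2\le\mathbb E\log(\det V/\det V_0)$.*

**Lemma A.2** (after Foster and Rakhlin, 2020). *Let $\pi$ be the distribution in step 2 of Algorithm 1. For any real mean rewards $f_a$,*
$$\sum_a\pi_a\big(\max_{a'}f_{a'}-f_a\big)\le\frac{2K}\gamma+\gamma\sum_a\pi_a(f_a-\hat r_a)^2 .$$

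*Proof.* Put $\delta_a=f_a-\hat r_a$, $g_a=\hat r_{\hat a}-\hat r_a$ and $Y=\sum_a\pi_a\delta_a^2$. Let $*$ be a best arm. The left side equals $\sum_a\pi_ag_a-\sum_a\pi_a\delta_a+\delta_*-g_*$.

The first term is at most $(K-1)/\gamma$, and the second is at most $1/(2\gamma)+\gamma Y/2$. Finally, $\delta_*\le\gamma Y/2+1/(2\gamma\pi_*)$ and $1/\pi_*\le K+\gamma g_*$. ∎

**Lemma A.3.** *Let $D=\sum_{i=1}^nv_iv_i^\top$, and let $P_J$ project onto the span of $\{v_i:i\in J\}$. If $\|P_Jg\|^2\le\Gamma|J|$ for all $J\subseteq[n]$, then*
$$g^\top\big(I-(I+D)^{-1}\big)g\le\Gamma\log\det(I+D).$$

*Proof.* Let $\omega_J$ be the Gram determinant of $(v_i)_{i\in J}$, with $\omega_\emptyset=1$. Then $\det(I+D)=\sum_J\omega_J$. Append any vector $v$ to the list and subtract the two identities. This gives
$$\det(I+D)\,v^\top(I+D)^{-1}v=\sum_J\omega_J\|(I-P_J)v\|^2 .$$
So if $J$ is drawn with probability proportional to $\omega_J$, then $\mathbb EP_J=I-(I+D)^{-1}$. Only linearly independent sets are drawn, so taking traces gives $\mathbb E|J|=\operatorname{tr}(I-(I+D)^{-1})\le\log\det(I+D)$. Now average the hypothesis over $J$. ∎

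## B Supporting Lemmas and Proofs for the Lower Bound

**Proof outline.** We show that the arms pulled in phase $j$ barely depend on $\sigma_j$, and that most clients stay present. We then average over $\sigma$.

The hypotheses of Theorem 1 give $q\le1/16$, $q/\sqrt m\ge1/(32M)$ and $n\ge2\cdot10^4\max\{d,M\}$. Hence $\eta n\ge1$ and $\|\theta\|^2\le d\eta^2\le1$. Moreover,
$$\rho:=2\eta(w+1)\le36\eta^2n\le\frac{q}{16\sqrt m}\le1. \tag{1}$$

Draw $\sigma$ uniformly. Fix a phase $j$, and write $\mathbb P_\pm$ for the law given $\sigma_j=\pm1$. We let all participants read the phase and sweep numbers, which only enlarges the class of protocols.

**Lemma B.1.** *Fix a client $i\le m$ and a sweep. For $a=\pm$, let $E_a$ be the event that $i$ is activated in that sweep and pulls $ae_j$. Then $|\mathbb P_+(E_a)-\mathbb P_-(E_a)|\le1/8$.*

*Proof.* Modify the protocol so that $i$ contacts the server after this pull. This does not change $E_a$, and the argument below does not use the budget. Condition on the protocol's randomness and on everything before phase $j$. These are independent of $\sigma_j$, and the protocol is now deterministic.

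In this proof a session begins whenever rule 1 is applied. Its *outcome* is the string of signed rewards up to the client's next contact, or $\bot$ if the client makes no further contact in the phase.

List the sessions in the order in which they begin. The outcomes of the sessions listed so far determine all contacts up to the start of the next session. They therefore determine its client, its sweep and that client's state. In particular, they determine the prefix-free set of strings after which this client will next make contact. Given this set, the outcome depends only on fresh rewards and dropout coins.

Let $\xi_1,\dots,\xi_k$ be a string in the set. Let $Z$ be the counter after $k-1$ steps, and let $O_\pm$ count the overflows in those steps. Then $\sum_u\xi_u=Z+\xi_k+O_+-O_-$. The probability of this outcome is
$$\frac{1-q}{(2\cosh\eta)^k}\exp\Big(\sigma_j\eta\sum_u\xi_u-2\eta O_{\sigma_j}\Big)=\frac{(1-q)e^{-\eta(O_++O_-)}}{(2\cosh\eta)^k}\;e^{\sigma_j\eta(Z+\xi_k)} .$$
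So every string has a likelihood ratio in $[e^{-\rho},e^\rho]$.

It follows that the two probabilities of $\bot$ differ by at most $e^\rho-1\le2\rho$. Both are at least $q$, by rule 1. The $\chi^2$ divergence between the two laws of the outcome is thus at most $4\rho^2(1+1/q)\le8\rho^2/q$. The same bound holds for the Kullback–Leibler divergence.

Each session is its client's last in the phase with conditional probability at least $q$. The expected number of sessions is therefore at most $m/q$. By the chain rule and (1), the divergence between the two laws of the whole list is at most $8m\rho^2/q^2\le1/32$. Because of the added contact, the list determines $E_a$. Pinsker's inequality completes the proof. ∎

**Lemma B.2.** *Let $N_{ij}$ be the number of contacts of client $i$ in phase $j$. The client leaves during the phase with probability at most $q(1+\mathbb EN_{ij})+1/8$.*

*Proof.* Rule 1 is applied $1+N_{ij}$ times, which gives the first term.

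Adding a signed reward to $Z$ increases $Z^2$ by at most $1+2w\eta\le2$ in conditional expectation. An overflow then decreases $Z^2$ by $2w+1$, and a reset does not increase it. The expected number of overflows is thus at most $2n/(2w+1)\le n/w$. Each causes a departure with probability at most $2\eta$, and $2\eta n/w\le1/8$. ∎

*Proof of Theorem 1.* By Lemma B.1, the probability that client $i$ pulls the wrong arm in a given sweep is
$$\tfrac12\big(\mathbb P_+(E_-)+\mathbb P_-(E_+)\big)\ \ge\ \tfrac12\big(\mathbb P(i\text{ is present})-\tfrac18\big).$$
Since $\sum_{i,j}\mathbb EN_{ij}\le B$, Lemma B.2 shows that the probability of being present, averaged over clients and phases, is at least $1-q-\frac1{16}-\frac18\ge\frac34$.

So at least $dmn/4$ pulls are wrong in expectation. Each costs $2\tanh\eta\ge\eta$. Using $qn\ge T/(32B)$ and $m\ge M/2$, the regret averaged over $\sigma$ is at least
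$$\frac{dmn\eta}4=\frac{dm^{3/4}\sqrt{qn}}{100}\ \ge\ 10^{-3}dM^{3/4}\sqrt{T/B}.\qquad∎$$

## C Supporting Lemmas and Proofs for FedSilentCB

**Proof outline.** We bound the total squared prediction error on regular rounds. Lemmas C.1 and C.2 are deterministic and handle stale information. Lemma C.3 controls the keys. Lemma C.4 combines them, and both parts of Theorem 2 follow from it.

For $t\in\mathcal R_j$ let $\delta_t=x_t^\top(\theta-\theta_j)$. Put
$$\mathcal L=\sum_{t\text{ regular}}\delta_t^2,\qquad D_j=\sum_{t\in\mathcal R_j}x_tx_t^\top .$$
Step 1 of Algorithm 1 ensures $\operatorname{tr}(A_j^{-1}D_j)\le\alpha$, and hence $D_j\preceq\alpha A_j$. If $\mathcal U$ is a set of regular rounds of sessions open at $s$, the Cauchy–Schwarz inequality gives
$$\Big\|\sum_{t\in\mathcal U}x_t\delta_t\Big\|^2_{A_s^{-1}}\le M\alpha\sum_{t\in\mathcal U}\delta_t^2. \tag{2}$$

**Lemma C.1.** *We have $\sum_j\operatorname{tr}(A_j^{-1}D_j)\le2\Lambda$, and there are at most $M+2\Lambda/\alpha$ irregular rounds.*

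*Proof.* Let $\tilde D_j$ be the Gram matrix of all rounds of session $j$, scaled down if necessary so that $\operatorname{tr}(A_j^{-1}\tilde D_j)\le\alpha$. This trace is at least $\operatorname{tr}(A_j^{-1}D_j)$, and it equals $\alpha$ if the session ends in step 1.

Let $X_j=I+\sum_{k\le j}\tilde D_k$. Every session $k\le j$ is either uploaded by contact $j$ or open at $j$. Hence $X_j\preceq(1+M\alpha)A_j\preceq2A_j$, and
$$\operatorname{tr}(A_j^{-1}\tilde D_j)\le2\operatorname{tr}(X_j^{-1}\tilde D_j)\le2\log(\det X_j/\det X_{j-1}).$$
Sum over $j$. The only other irregular rounds are the at most $M$ first rounds. ∎

For a sequence $v=(v_k)_{k\le N}$ of vectors, define the seminorm
$$\|v\|_*^2=\sum_kv_k^\top A_k^{-1}D_kA_k^{-1}v_k .$$
For an interval $W=\{s,\dots,e\}\subseteq[N]$, put
$$\bar A_W=A_e+\sum_{k\in W,\ k\text{ open at }e}D_k .$$

**Lemma C.2.** *Suppose that $v_k=\sum_{W\ni k}v_W$, where $W$ ranges over a family of intervals that covers each $k$ at most $H$ times. Then*
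$$\|v\|_*^2\le4H\sum_Wv_W^\top\big(A_{\min W}^{-1}-\bar A_W^{-1}\big)v_W .$$

*Proof.* By the Cauchy–Schwarz inequality it suffices to show, for $W=\{s,\dots,e\}$, that
$$\sum_{k\in W}A_k^{-1}D_kA_k^{-1}\preceq4(A_s^{-1}-\bar A_W^{-1}). \tag{3}$$

Extend the chain $A_s\preceq\dots\preceq A_e$ to $\bar A_W$ by adding, one at a time, the matrices $D_k$ of the sessions $k\in W$ that are open at $e$. Each session $k\in W$ then enters the chain in its own step $Y_k^-\preceq Y_k$, and $Y_k-Y_k^-\succeq D_k$. Therefore
$$Y_k^{-1}D_kY_k^{-1}\preceq(Y_k^-)^{-1}-Y_k^{-1},$$
and these terms sum to at most $A_s^{-1}-\bar A_W^{-1}$.

Let $F_k=A_k^{-1}-Y_k^{-1}$. Since $0\preceq F_k\preceq A_k^{-1}$, we have $F_kD_kF_k\preceq\alpha F_kA_kF_k\preceq\alpha F_k$. Over the sessions of one client, the $F_k$ telescope to at most $A_s^{-1}-\bar A_W^{-1}$.

Finally, $A_k^{-1}D_kA_k^{-1}\preceq2Y_k^{-1}D_kY_k^{-1}+2F_kD_kF_k$ and $2+2M\alpha\le4$. This proves (3). ∎

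Let $y_{j,s}$ and $c_{j,s}$ be the values of $y$ and $c$ in session $j$ at the time of contact $s$. With sums over the sessions $j\in I_s$ that are open at $s$, define
$$\zeta_s=\nu\sum_jA_j^{1/2}(z_{j,s}-c_{j,s}),\qquad \mu_s=\nu\sum_jA_j^{1/2}(c_{j,s}-y_{j,s}).$$
Step 4 keeps $\|y-c\|\le M^{-1/2}$ in open sessions. Hence $\|\mu_s\|_{A_s^{-1}}\le\nu\sqrt M=\sqrt\beta$.

Let $\mathcal X$ be the fixed set of all contexts, so $|\mathcal X|\le MKT$. For nonempty $J\subseteq\mathcal X$, let $P_{s,J}$ project onto the span of $A_s^{-1/2}J$. Define
$$\Gamma=\max_{s\le N,\ J}\ \|P_{s,J}A_s^{-1/2}\zeta_s\|^2/|J| .$$

**Lemma C.3.** $\mathbb E\Gamma=O(\beta\iota)$.

*Proof.* Fix all randomness other than the keys. The whole run, including the environment, can be simulated by a procedure that accesses keys in two ways only. It asks whether a given key fires for a given list of pushes, or it reads $z_{j,s}$ in order to form $\hat G_s$. Each access concerns one key. So, given the answers so far, the keys remain independent.

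Condition on the answers just before $\hat G_s$ is formed. They determine the open sessions, the matrices $A_j$ for $j\le s$, and the vectors $c_{j,s}$. If $j\in I_s$ is open, its key $(z_{j,s},U_{j,s})$ has not been read and has never fired. The firing sum only grows as pushes are appended, so this is the event that the key does not fire for the current list.

By Lemma 1(a), the vectors $z_{j,s}-c_{j,s}$ are independent and centered, and the tails of $z_{j,s}$ in every direction are at most twice those of $\mathcal N(0,2\pi)$. So there is an absolute constant $c_0$ with
$$\mathbb E\exp\big(v^\top(z_{j,s}-c_{j,s})\big)\le\exp(c_0\|v\|^2/2)\quad\text{for all }v$$
(Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8). Since $A_j\preceq A_s$ and $\nu^2M=\beta$, the vector $g=A_s^{-1/2}\zeta_s$ satisfies $\mathbb Ee^{v^\top g}\le e^{c_0\beta\|v\|^2/2}$.

Take $v=P_{s,J}\omega/\sqrt{2c_0\beta}$ and average over a standard Gaussian vector $\omega$. This gives
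$$\mathbb E\exp\big(\|P_{s,J}g\|^2/(4c_0\beta)\big)\le2^{|J|/2}.$$
A union bound over $s$ and $J$ yields
$$\mathbb P(\Gamma>4c_0\beta u)\le T\sum_{k\ge1}\big(\sqrt2\,MKTe^{-u}\big)^k .$$
Integrating the tail proves the claim. ∎

**Lemma C.4.** $\mathbb E\mathcal L=O(\beta H^2d\iota^2)$.

*Proof.* We use three more vectors.

- $O_k$ is the sum of $x_t\delta_t$ over all regular rounds, past or future, of the sessions open at $k$.
- $Q_s$ is the sum of $x_t\delta_t$ over the regular rounds of sessions in $I_s$ that are played after contact $s$.
- $S_s$ is the sum of $x_t\epsilon_t$ over the other regular rounds of sessions in $I_s$, and over the irregular rounds whose contact number lies in $I_s$.

On regular rounds $r_t-\hat r_t=\delta_t+\epsilon_t$. The sets $I_s$ with $k\in W_s$ partition $[k]$. Substituting into the definition of $\theta_k$ gives
$$A_k(\theta_k-\theta)=-\theta+O_k+\sum_{s:\,k\in W_s}(S_s+\zeta_s+\mu_s-Q_s). \tag{4}$$
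The left side has seminorm $\sqrt{\mathcal L}$. We bound the six terms on the right. We write $\|S\|_*$ for the seminorm of $k\mapsto\sum_{s:k\in W_s}S_s$, and likewise for $\zeta$, $\mu$ and $Q$. All intervals are intersected with $[N]$.

*The terms $\theta$ and $\mu$.* By (3), $\|\theta\|_*^2\le4$. By Lemma C.1 and the bound on $\mu_s$, we have $\|\mu\|_*^2\le2H^2\beta\Lambda$.

*The term $Q$.* The rounds in $Q_s$ belong to sessions open at $s$, and each round occurs in at most $H$ of the $Q_s$. Lemma C.2 and (2) give $\|Q\|_*^2\le4H^2M\alpha\mathcal L$.

*The term $O$.* The indices at which a session is open form an interval. Partition it into at most $2H$ intervals of the form $[a2^l,(a+1)2^l)$ with $0\le l<H$. For each such interval $W$, let $v_W$ be the sum of $x_t\delta_t$ over the regular rounds of the sessions that use $W$.

Then $O_k=\sum_{W\ni k}v_W$, and the sessions that use $W$ are open at $\min W$. Lemma C.2 and (2) give $\|O\|_*^2\le8H^2M\alpha\mathcal L$. By the choice of $\alpha$,
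$$\|O\|_*+\|Q\|_*\le\tfrac12\sqrt{\mathcal L}.$$

*The term $S$.* Let $t_k$ be the round of contact $k$, with $t_0=0$ and $t_k=T$ for $k>N$. Put $V_k=I+\sum_{t\le t_k}x_tx_t^\top$. For $k\le N$ we have $V_k\preceq(1+M\alpha)A_k\preceq2A_k$.

Let $s$ have level $l$. All rounds in $S_s$ lie in $(t_{s-2^l},t_s]$, and whether a round belongs to $S_s$ is decided before its noise is drawn. Apply Lemma A.1 conditionally on the past at the stopping time $t_{s-2^l}$, with initial matrix $V_{s-2^l}$. The final matrix is at most $V_s$, so
$$\mathbb E\|S_s\|^2_{V_s^{-1}}\le\mathbb E\log(\det V_s/\det V_{s-2^l}).$$
On each level these terms sum to at most $\Lambda$. Lemma C.2 gives $\mathbb E\|S\|_*^2\le8H^2\Lambda$.

*The term $\zeta$.* The matrix $\bar A_{W_s}-A_s$ is a sum of terms $xx^\top$ with $x\in\mathcal X$. It may depend on $\zeta_s$, but Lemma A.3 holds for every such sum. With $e=\max W_s$, it gives
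$$\zeta_s^\top(A_s^{-1}-\bar A_{W_s}^{-1})\zeta_s\le\Gamma\log\frac{\det\bar A_{W_s}}{\det A_s}\le\Gamma\Big(\log\frac{\det A_e}{\det A_s}+\sum_{k\in W_s}\operatorname{tr}(A_k^{-1}D_k)\Big).$$
On each level the brackets sum to at most $3\Lambda$. Lemma C.2 gives $\|\zeta\|_*^2\le12H^2\Lambda\Gamma$.

Apply the triangle inequality to (4), absorb $\frac12\sqrt{\mathcal L}$ into the left side, and square. This gives
$$\mathbb E\mathcal L\le16\big(4+2H^2\beta\Lambda+8H^2\Lambda+12H^2\Lambda\,\mathbb E\Gamma\big).$$
Lemma C.3 completes the proof. ∎

*Proof of Theorem 2.* **(Regret analysis.)** Whether a round is regular is decided before the arm is drawn. An irregular round costs at most $2$. Lemmas A.2, C.1 and C.4 give
$$R_T\le2(M+2\Lambda/\alpha)+2KT/\gamma+\gamma\,\mathbb E\mathcal L=O\big(dM\iota^3+\iota^2\sqrt{\beta KdT}\big).$$

**(Communication cost analysis.)** Let $\ell_{\rm tot}$ be the total length of all moves. Moves split the regular rounds of each session $j$ into segments. The move that ends a segment $\mathcal U$ has squared length
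$$\nu^{-2}\Big\|\sum_{t\in\mathcal U}x_t(\epsilon_t+\delta_t)\Big\|^2_{A_j^{-1}}\le2\nu^{-2}\Big(\Big\|\sum_{t\in\mathcal U}x_t\epsilon_t\Big\|^2_{A_j^{-1}}+\alpha\sum_{t\in\mathcal U}\delta_t^2\Big).$$

Consider the sum of the first terms in the bracket over all segments, finished or not. The segment of a round is known before its noise is drawn. So each regular round increases this sum by at most $\|x_t\|^2_{A_j^{-1}}$ in conditional expectation. By Lemma C.1, the expected sum is at most $2\Lambda$.

Every move is longer than $M^{-1/2}$, so its length is at most $\sqrt M$ times its squared length. Therefore
$$\mathbb E\ell_{\rm tot}\le2\sqrt M\,\nu^{-2}(2\Lambda+\alpha\,\mathbb E\mathcal L)=O(dM^{3/2}\iota^2/\beta).$$

Call session $j$ *safe* if all its keys have $U_{j,s}\ge1/(2H)$. This event has probability at least $1/2$. It is independent of the event that contact $j$ takes place, because the keys of session $j$ are not used earlier. The expected number of safe sessions is thus at least $\mathbb EN/2$.

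Since $h\le1/(2H)$, no key of a safe session can fire, even if the environment has learned it. A safe session is therefore open at the end, or ends in step 1, or has $\ell>1/(4H)$. Hence
$$\tfrac12\mathbb EN\le M+2\Lambda/\alpha+4H\,\mathbb E\ell_{\rm tot}=O\big(dM\iota^3+dM^{3/2}\iota^3/\beta\big).$$
As $\beta\le\sqrt M$, this is $O(dM^{3/2}\iota^3/\beta)$. ∎
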